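# Boosted Nearest Neighbors Learn Harmonic Polynomials in High Dimension under Gaussian Noise and Concentrated Distances

Claude

*Autonomous unpublished manuscript*

**Abstract—**Guarantees for nearest neighbor rules usually rest on shrinking neighborhoods, which in dimension $d$ takes exponentially many examples. We prove that GNNB, the boosted $k$-NN rule of Nock et al., can learn without shrinking them. Observations are a signal plus isotropic Gaussian noise. The signal is arbitrary, except that the squared distance between two signals has variance $O(d)$ in units of the noise. The loss is convex, smooth and Lipschitz, and $k$ is a constant fraction of the sample size $m$. GNNB is run with greedy selection and early stopping. For any fixed accuracy and all large $d$, it competes with every harmonic polynomial $P$ of bounded degree whose mean square along chords between observations is bounded. This holds once $m/\log m$ exceeds a constant times $1+\|P\|_K^2$, where $\|P\|_K$ is the norm for the kernel $\exp(\langle x,x'\rangle/d)$. Up to the logarithm, this is the usual sample bound for a kernel machine. Degree $L$ takes $O(d^L\log d)$ examples, and no algorithm improves the exponent. Under moment conditions, polynomially many examples also suffice for any fixed posterior hidden in a bounded number of unknown directions. On Gaussian instances of that problem with unbalanced classes, the plain $k$-NN vote needs $e^{\Omega(d)}$ examples, for every $k$.

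## 1 INTRODUCTION

A leveraged nearest neighbor (NN) rule attaches a real coefficient to each example, and scores a query by summing the coefficients of its $k$ nearest neighbors. The algorithms UNN [2] and GNNB [1] learn these coefficients by boosting. They search for neighbors in the original feature space and use nothing but the resulting lists. Nock et al. [1] report that GNNB performs as well as support vector machines with a radial kernel, and that it comes to resemble large margin methods as $k$ grows. Their convergence rates concern the training risk, under a weak learning assumption, and their consistency argument uses shrinking neighborhoods. Neither says whether a boosted NN vote can learn from as few examples as a kernel machine.

Existing theory gives little reason to expect so. Consistency and rates for plain, rank-weighted and prototype rules [3], [4], [5], [6] rely on neighbors being close to the query. So do the approximation bounds of Dasgupta and Tosh [7] for linear combinations of $k$-NN indicators, which are of order $(k/m)^{1/d}$ on a $d$-dimensional support. In high dimension, distances concentrate [8] and hubs dominate the neighbor lists [9]. Neighbor relations remain faithful when the signal outweighs the fluctuations due to noise [10], but this excludes even a standard Gaussian observation whose label depends on one coordinate.

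In this paper, we show that boosting succeeds in this regime. On every domain with Gaussian noise and concentrated distances (Definition 1), and with $k$ proportional to $m$, GNNB has the sample complexity of a kernel machine against harmonic polynomials of bounded degree and size. This holds at fixed accuracy, for large $d$, and up to one logarithm (Theorem 1). There is no weak learning assumption and no sample splitting. The dependence on $d$ is optimal up to that logarithm (Theorem 2), and can be exponentially better than that of the plain vote (Theorem 3). To our knowledge, no polynomial sample bound of this kind was known for a leveraged NN rule.

The closest positive results concern landmarks [11], random features [12], [13], and in particular the $d^L$ sample complexity of kernel methods for uniform data on the sphere [14]. We borrow their method of writing a target as an integral of simple units and then sampling the integral. Their units are known functions of the query and a landmark. Our unit is the indicator of a ball whose radius depends on the query, on the unknown distribution and on the training sample. Two ingredients overcome this. We construct votes whose total over a ball is nearly a prescribed harmonic polynomial of the center, *simultaneously for all relevant radii*. We then use the fact that inverse neighborhoods are star-shaped to control the dependence of the radius on the sample.

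Section 2 gives definitions, and Section 3 the algorithm. Section 4 states and proves the results. Section 5 discusses the assumptions.

## 2 DEFINITIONS

### 2.1 General setting

The sample $S$ consists of $m$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. We let $\mu$ be the law of $X$ and $p(x)=\Pr(Y=1\mid X=x)$. As in [1], several classes are handled one at a time. Distances are Euclidean, $B(x,r)$ is a closed ball, and $N$ is a standard Gaussian vector. A prime on a random variable denotes an independent copy.

**Definition 1:** Let $\Lambda\ge1$. The domain is *$\Lambda$-smoothed* if $X=W+\sigma N$, where $\sigma>0$, $W$ is independent of $N$, and
$$\operatorname{Var}|W-W'|^2\le\Lambda\sigma^4d .$$

The labels are unrestricted. Translations and dilations preserve neighbors, so we take $\sigma=1$ and $\mathbb EW=0$. If $\Sigma$ is the covariance of $W$, then
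$$\operatorname{Var}|W-W'|^2=2\operatorname{Var}|W|^2+4\operatorname{tr}\Sigma^2. \tag{1}$$
The definition therefore covers every centered signal of constant norm with bounded $\|\Sigma\|_{\rm op}$, however dependent its coordinates. It also covers signals with independent coordinates of bounded fourth moment, and all Gaussian laws of bounded condition number.

### 2.2 Proper scoring rules and regret

The loss $\psi:\mathbb R\to[0,\infty)$ is convex and twice differentiable, with $\psi(0)=1$ and $\psi'(0)<0$. We assume that $\psi_1=\sup|\psi'|$ and $\psi_2=\sup\psi''$ are finite. This includes the logistic and Matsushita losses of [1], but not the squared loss.

Let $R(H)=\mathbb E\psi(YH(X))$, and let $R_S(H)$ be the corresponding sample average. Put
$$c(p,h)=p\psi(h)+(1-p)\psi(-h),\qquad c^*(p)=\inf_hc(p,h),\qquad R^*=\mathbb Ec^*(p(X)).$$
For the losses just named, $c-c^*$ is the divergence of a proper scoring rule between the true posterior and the one encoded by $h$ [1]. We evaluate classifiers by their truncated regret
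$$\operatorname{Reg}(H)=\mathbb E\min\{1,\ c(p(X),H(X))-c^*(p(X))\}.$$

If $h(2p-1)\le0$, convexity gives $c(p,h)\ge1$. Smoothness gives $0\le c^*(p)\le1-\psi'(0)^2(2p-1)^2/(2\psi_2)$. Hence the excess over the Bayes error satisfies
$$\operatorname{Err}(H)-\operatorname{Err}^*\le\frac{\sqrt{2\psi_2\operatorname{Reg}(H)}}{|\psi'(0)|}. \tag{2}$$
For the logistic loss $\log_2(1+e^{-t})$, Pinsker's inequality shows that $\operatorname{Reg}(H)$ also bounds the mean squared error of the estimated posterior.

### 2.3 Harmonic comparators

A polynomial $P$ is *harmonic* if $\Delta P=0$. Every multilinear polynomial is harmonic. On a sphere, every polynomial agrees with a harmonic one of no larger degree [15].

We use two norms. The *chord norm* is
$$\|P\|_\mu^2=\sup_{0\le t\le1}\mathbb EP(tX+(1-t)X')^2 .$$
The *kernel norm* of $P=\sum_\nu a_\nu x^\nu$ is
$$\|P\|_K^2=\sum_\nu\nu!\,d^{|\nu|}a_\nu^2 .$$
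It is the Hilbert norm for $K(x,x')=\exp(\langle x,x'\rangle/d)$, which on a centered sphere is a multiple of a Gaussian radial kernel. When $K(x,x)$ is bounded, the standard guarantee for a kernel machine competing with $P$ at fixed accuracy asks for $O(1+\|P\|_K^2)$ examples [16].

## 3 GENTLE BOOSTING FOR NN RULES

Write $j\sim x$ if $X_j$ is one of the $k$ sample points nearest to $x$. Each example is its own neighbor. On a smoothed domain, distance ties have probability zero. The leveraged rule is
$$H_\alpha(x)=\sum_{j\sim x}\alpha_jY_j ,$$
and $n_j=|\{i:j\sim X_i\}|$ is the size of the inverse neighborhood of $j$.

Algorithm 1 uses the weights and the gentle update of [1]. That paper leaves the selection of examples and the stopping time to the user. We select the largest edge, and stop when all edges are small.

> **Algorithm 1:** GNNB$(S,\psi,\varepsilon,k,\gamma)$, with $0<\varepsilon<1$ and $\gamma>0$
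>
> Set $\alpha=0$ and repeat:
>
> **[I.1]** Compute the weights $w_i=-\psi'(Y_iH_\alpha(X_i))$ and the edges $\eta_j=\sum_{i:\,j\sim X_i}w_iY_iY_j$.
>
> **[I.2]** Choose $j$ maximizing $|\eta_j|$. If $|\eta_j|<\gamma m$, return $H=H_\alpha$.
>
> **[I.3]** Add $2(1-\varepsilon)\eta_j/(\psi_2n_j)$ to $\alpha_j$.

## 4 PROPERTIES OF GNNB

### 4.1 GNNB needs no weak learning assumption

We begin with a deterministic bound. Its proof adapts the potential arguments of DeVore and Temlyakov [17] and Zhang and Yu [18].

**Lemma 1:** GNNB stops after at most $\psi_2/(2\varepsilon(1-\varepsilon)\gamma^2)$ updates, with $\|\alpha\|_1\le1/(\varepsilon\gamma)$. For every $\alpha^*\in\mathbb R^m$, its output satisfies
$$R_S(H)\le R_S(H_{\alpha^*})+(\gamma\|\alpha^*\|_1)^{\varepsilon/(1+\varepsilon)}. \tag{3}$$

**Proof:** The derivative of $R_S$ in $\alpha_j$ is $-\eta_j/m$, and its second derivative is at most $\psi_2n_j/m$. Let $\gamma_t=\max_j|\eta_j|/m$ at step $t$, and let $\delta_t$ be the absolute value of the update. The risk then drops by at least $\varepsilon\gamma_t\delta_t$. It starts at 1 and stays nonnegative. Each update has $\gamma_t\ge\gamma$ and $\delta_t\ge2(1-\varepsilon)\gamma/\psi_2$. The first two claims follow.

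For (3), we may assume $\alpha^*\ne0$. Let $E_t$ be the current risk minus $R_S(H_{\alpha^*})$, and let $A_t=\|\alpha^*\|_1+\sum_{s<t}\delta_s$. Suppose $E_T>0$ at the stopping time $T$. Convexity gives $E_t\le\gamma_tA_t$, so
$$E_{t+1}\le E_t(1-\varepsilon\delta_t/A_t)\le E_t(A_t/A_{t+1})^\varepsilon .$$
Since $E_0\le1$, we get $E_T\le(A_0/A_T)^\varepsilon$. Also $E_T\le\gamma A_T$. Thus $E_T^{1+\varepsilon}\le(\gamma A_0)^\varepsilon$. ∎

### 4.2 GNNB competes with kernel machines

**Theorem 1:** Fix $\psi$, $\varepsilon$, $\Lambda$, a degree $L\ge1$, and numbers $\kappa\in(0,1/2)$, $V>0$ and $\tau>0$. There is a constant $C_0$, depending only on these, with the following property. Take any $\Lambda$-smoothed domain of dimension $d\ge C_0$, and any harmonic polynomial $P$ of degree at most $L$ with $\|P\|_\mu\le V$. If $\kappa m\le k\le(1-\kappa)m$ and
$$C_0\sqrt{\frac{\log m}{m}}\le\gamma\le\frac1{C_0(1+\|P\|_K)}, \tag{4}$$
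then the output of GNNB satisfies
$$\mathbb E\operatorname{Reg}(H)\le R(P)-R^*+\tau. \tag{5}$$

**Proof:** Lemmas 2 to 5 construct a leveraged rule close to $P$. Lemmas 6 and 7 control generalization.

Throughout, $C$ depends only on $\psi,\varepsilon,\Lambda,\kappa,L$. The constant $C_M$ may also depend on a number $M\ge1$, chosen at the end. Both may change from line to line. We assume that $d$ and $m$ are at least a sufficiently large $C_M$.

Put
$$D=\mathbb E|X-X'|^2,\qquad\omega(x)^2=d^{-1}\,\mathbb E(|x-X|^2-D)^2 .$$
By (1), $\operatorname{tr}\Sigma\le\sqrt{d\operatorname{tr}\Sigma^2}\le\sqrt\Lambda\,d/2$. Hence $2d\le D\le3\Lambda d$. Given $W$ and $W'$, the variable $|X-X'|^2$ has mean $|W-W'|^2+2d$ and variance $8|W-W'|^2+8d$. Therefore
$$\mathbb E\omega(X)^2\le17\Lambda. \tag{6}$$
Call $r$ *admissible* at $x$ if $\kappa/2\le\mu(B(x,r))\le1-\kappa/2$. For such $r$, the inequalities of Chebyshev and Jensen give, respectively,
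$$|r^2-D|\le\omega(x)\sqrt{2d/\kappa},\qquad\mathbb E(|x-W|^2-D+d)^2\le\omega(x)^2d. \tag{7}$$

Let $\mathcal W=\{w:|w|^2\le\Lambda d\}$, so that $\Pr(W\in\mathcal W)\ge1/2$. Let $W_0$ have the law of $W$ conditioned on $\mathcal W$, independently of everything else. Expand
$$P(w+y)=\sum_{\ell=0}^LP_{w,\ell}(y),$$
where $P_{w,\ell}$ is harmonic and homogeneous of degree $\ell$.

**Lemma 2:** The following hold.

(a) For $w\in\mathcal W$, we have $C^{-1}\|P\|_K^2\le\sum_\ell\|P_{w,\ell}\|_K^2\le C\|P\|_K^2$.

(b) $\|P\|_K^2\le Cd^L\|P\|_\mu^2$.

(c) $\mathbb EP_{W_0,\ell}(X-W_0)^2\le C\|P\|_\mu^2$ for every $\ell$.

**Proof:** The Hermite expansion of a polynomial $F$ gives $\mathbb EF(N)^2=\sum_\nu(\mathbb E\partial^\nu F(N))^2/\nu!$. If $F$ is harmonic, then $\mathbb E\partial^\nu F(N)=\partial^\nu F(0)$, so $\|F\|_K^2=\mathbb EF(\sqrt dN)^2$.

For degree at most $L$, Gaussian hypercontractivity states that $\mathbb EF(N)^4\le9^L(\mathbb EF(N)^2)^2$ [19]. A change of measure and Cauchy–Schwarz then give
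$$\mathbb EF(N+v)^2\le3^Le^{|v|^2/2}\,\mathbb EF(N)^2 .$$
Taking $v=\pm w/\sqrt d$ proves (a).

The sum in (a) is at most $d^L\sum_\ell d^{-\ell}\|P_{w,\ell}\|_K^2=d^L\,\mathbb EP(w+N)^2$. Averaging over $W_0$ proves (b).

Finally, harmonicity gives
$$\sum_\ell t^\ell P_{w,\ell}(x-w)=P(w+t(x-w))=\mathbb EP(tx+(1-t)(w+N)).$$
At $(x,w)=(X,W_0)$, this has second moment at most $2\|P\|_\mu^2$ for each $t\in[0,1]$. Interpolation at $t=0,1/L,\dots,1$ proves (c). ∎

The next lemma is the heart of the construction. The norm of a Gaussian point acts as the bias of a threshold unit. A polynomial weight on this bias turns the threshold into an $\ell$-th power. The unknown radius then affects only terms of lower degree, and a spherical harmonic of degree $\ell$ removes these.

**Lemma 3:** Let $f$ be harmonic and homogeneous of degree $\ell\in\{1,\dots,L\}$. There is a function $g_f$, linear in $f$, such that $\mathbb Eg_f(N)^2\le C_M\|f\|_K^2$ and, for all $y\ne0$ and $r>0$,
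$$\mathbb E\big[g_f(N)\mathbf 1\{N\in B(y,r)\}\big]=\lambda_\ell(|y|,r)\,f(y).$$
With $s=r^2-|y|^2$, the multiplier satisfies:

(i) $|\lambda_\ell|\le C_M$ if $|y|^2\ge d/2$;

(ii) $|\lambda_\ell|\le C$ if $s\ge d/2$;

(iii) $|\lambda_\ell-1|\le C/M$ if $|s-d|\le M\sqrt d/4$ and $|y|^2\le4\Lambda d$.

**Proof:** Write $N=\rho\theta$, where $\theta$ is uniform on the unit sphere and $\rho$ is independent of $\theta$, with density $\chi$. By Stirling's formula,
$$\chi(\sqrt d+u)\to\pi^{-1/2}e^{-u^2}\quad\text{as }d\to\infty,\text{ locally uniformly in }u. \tag{8}$$

Fix a smooth function $Q_1$, supported in $[-2,2]$ and equal to $u^\ell/\ell!$ on $[-1,1]$. Put $Q(u)=M^\ell Q_1(u/M)$. Then $Q^{(\ell)}=1$ on $[-M,M]$, and $|Q^{(\ell)}|\le C$ everywhere. With $c_\ell=\mathbb E\rho^{2\ell}=d(d+2)\cdots(d+2\ell-2)$, define
$$g_f(\rho\theta)=c_\ell\,f(\theta)\,\frac{Q'(\rho-\sqrt d)}{\chi(\rho)}.$$
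We have $c_\ell\,\mathbb Ef(\theta)^2=d^{-\ell}\|f\|_K^2$, so the norm bound follows from (8).

The point $\rho\theta$ lies in $B(y,r)$ exactly when $\rho^2-2\rho\langle y,\theta\rangle\le s$. The expectation in the statement is therefore $c_\ell\,\mathbb E[f(\theta)h(\langle y,\theta\rangle)]$, where
$$h(u)=\int_{\rho>0,\ \rho^2-2\rho u\le s}Q'(\rho-\sqrt d)\,d\rho .$$
The domain of integration is an interval, so $|h|\le C_M$. The Funk–Hecke formula [15] gives the claimed identity, with
$$\lambda_\ell=c_\ell\,|y|^{-\ell}\,\mathbb E[G_\ell(\theta_1)h(|y|\theta_1)].$$
Here $G_\ell$ is the Gegenbauer polynomial of the sphere, normalized by $G_\ell(1)=1$. The number $1/\mathbb EG_\ell(\theta_1)^2$ is the dimension of the spherical harmonics of degree $\ell$, which is at least $\binom d\ell$. Cauchy–Schwarz gives (i).

Now let $s\ge d/2$. Then $h(u)=Q(\rho_+(u)-\sqrt d)$, where $\rho_+(u)=u+\sqrt{u^2+s}$. Rodrigues' formula [15] and $\ell$ integrations by parts give
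$$c_\ell\,\mathbb E[G_\ell(\theta_1)F(\theta_1)]=\mathbb EF^{(\ell)}(T)$$
for smooth $F$, where $T$ is a coordinate of a uniform unit vector in $\mathbb R^{d+2\ell}$. Hence
$$\lambda_\ell=\mathbb Eh^{(\ell)}(|y|T).$$
We have $0<\rho_+'<2$, and $|\rho_+^{(j)}|\le C/\sqrt d$ for $2\le j\le L$. By the chain rule, uniformly in $u$,
$$\big|h^{(\ell)}(u)-Q^{(\ell)}(\rho_+(u)-\sqrt d)\,\rho_+'(u)^\ell\big|\le C_M/\sqrt d .$$
Thus $|h^{(\ell)}|\le C$, which proves (ii).

Under the hypotheses of (iii), $|u|\le M/4$ implies $|\rho_+(u)-\sqrt d|\le M$ and $|\rho_+'(u)-1|\le M/\sqrt d$. For such $u$, we get $|h^{(\ell)}(u)-1|\le C_M/\sqrt d$. Since $\mathbb E(|y|T)^2\le4\Lambda$, the other values have probability at most $64\Lambda/M^2$. This proves (iii). ∎

**Lemma 4:** There are a number $b$ with $|b|\le2\|P\|_\mu$ and a function $g$ with $\|g\|_{L^2(\mu)}\le C_M\|P\|_K$, such that
$$\mathbb E\sup_{r\text{ admissible at }X}\Big|b+\int_{B(X,r)}g\,d\mu-P(X)\Big|\le\frac{C\|P\|_\mu}{M}.$$

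**Proof:** Take $b=\mathbb EP(W_0)=\mathbb EP(W_0+N)$, and
$$g(z)=\mathbb E\Big[\frac{\mathbf 1\{W\in\mathcal W\}}{\Pr(W\in\mathcal W)}\sum_{\ell=1}^Lg_{P_{W,\ell}}(N)\ \Big|\ W+N=z\Big].$$
The two norm bounds follow from Jensen's inequality and Lemmas 2(a) and 3. Lemma 3 also gives, for every $r$ and almost every $x$,
$$b+\int_{B(x,r)}g\,d\mu-P(x)=\sum_{\ell=1}^L\mathbb E\big[P_{W_0,\ell}(x-W_0)\,(\lambda_\ell(|x-W_0|,r)-1)\big]. \tag{9}$$

Put $y=X-W_0$ and
$$\zeta=\sqrt{2/\kappa}\;\omega(X)+\big||y|^2-D+d\big|/\sqrt d .$$
By (6) and (7), $\mathbb E\zeta^2\le C$. Moreover $|y|^2\le3\Lambda d+\zeta\sqrt d$, and $|r^2-|y|^2-d|\le\zeta\sqrt d$ for every admissible $r$. On the event $|y|^2\ge d/2$, Lemma 3 thus gives
$$\sup_r|\lambda_\ell-1|\le C/M+C\,\mathbf 1\{\zeta>M/4\}+C_M\mathbf 1\{\zeta>\sqrt d/2\}.$$
The right side has $L^2$ norm at most $C/M$. By Lemma 2(c) and Cauchy–Schwarz, this event contributes at most $C\|P\|_\mu/M$ to the expected supremum of (9).

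The event $|y|^2<d/2$ has probability at most $\Pr(|N|^2<d/2)\le e^{-d/16}$, since translating a centered ball decreases its Gaussian measure. On it we use Lemmas 2 and 3 to bound
$$|\lambda_\ell P_{W_0,\ell}(y)|\le C_M\|P_{W_0,\ell}\|_K\le C_Md^{L/2}\|P\|_\mu .$$
Together with Lemma 2(c), its contribution is at most $C_Md^{L/2}e^{-d/32}\|P\|_\mu\le\|P\|_\mu/M$. ∎

Because Lemma 4 is uniform in the radius, it applies to the random radius of a $k$-NN ball.

**Lemma 5:** Define $\alpha^*$ by $\alpha_j^*Y_j=b/k+g(X_j)/m$. Then $\mathbb E\|\alpha^*\|_1\le C_M(V+\|P\|_K)$, and
$$\mathbb ER_S(H_{\alpha^*})\le R(P)+CV/M+C_M(V+\|P\|_K)/\sqrt m .$$

**Proof:** The first bound is immediate from Lemma 4. Write $\|g\|$ for the $L^2(\mu)$ norm. Let $r$ be the distance from $X_1$ to its $k$-th nearest point among $X_2,\dots,X_m$. Put $v=\mu(B(X_1,r))$ and $I=\int_{B(X_1,r)}g\,d\mu$, so that $|I|\le\|g\|$.

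The variable $v$ has law $\mathrm{Beta}(k,m-k)$ and is independent of $X_1$. Given $(X_1,r)$, the other $k-1$ neighbors, taken in random order, are independent draws $Z_i$ from $\mu$ conditioned on the ball. Now
$$H_{\alpha^*}(X_1)=b+\frac{g(X_1)}m+\frac1m\sum_{i<k}g(Z_i).$$
The last term has conditional mean $(k-1)I/(mv)$, and conditional variance at most $(k-1)\|g\|^2/(m^2v)$. The Beta moments give
$$\mathbb E\frac1v=\frac{m-1}{k-1},\qquad\mathbb E\Big(\frac{k-1}{mv}-1\Big)^2\le\frac1{k-2}+\frac2m .$$
Hence $\mathbb E|H_{\alpha^*}(X_1)-b-I|\le C\|g\|/\sqrt m$.

When $r$ is admissible, Lemma 4 bounds $|b+I-P(X_1)|$ in expectation. By Chebyshev's inequality, $r$ is inadmissible with probability at most $C/m$, independently of $X_1$. That event contributes at most $C(V+\|g\|)/m$. The claim follows because $\psi$ is Lipschitz and the examples are exchangeable. ∎

We turn to generalization. Let $\mathcal G=\{x:\omega(x)\le M\}$. The population rank of $z$ as seen from $x$ is
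$$u(x,z)=\mu(B(x,|x-z|)).$$
Boosting may select any example, so we must show that *no* point $z$ is a borderline neighbor of many queries in $\mathcal G$.

**Lemma 6:** For every $z\in\mathbb R^d$ and $\beta>0$, the set
$$\mathcal T_\beta(z)=\{x\in\mathcal G:|u(x,z)-k/m|\le\beta\}$$
has $\mu$-measure at most $C_M\beta$.

**Proof:** We may assume $\beta\le1/C_M$. Fix a unit vector $\theta$, and let $B_r=B(z+r\theta,r)$. These balls increase with $r$, and $\mu(B_r)=u(z+r\theta,z)$.

Suppose $x=z+r\theta\in\mathcal T_\beta(z)$. Then $r$ is admissible at $x$, so (7) gives $|r^2-D|\le C_M\sqrt d$ and $d\le r^2\le4\Lambda d$. We claim that
$$\mu(B_{r+t}\setminus B_r)\ge t/C_M\qquad(0<t\le1). \tag{10}$$
Expanding squares shows that $Z\in B_{r+t}$ if and only if $|Z-x|^2-r^2\le t|Z-z|^2/(r+t)$. Thus $Z\in B_{r+t}\setminus B_r$ whenever
$$|Z-z|^2\ge d/4\quad\text{and}\quad0<|Z-x|^2-r^2\le\frac{t\sqrt d}{12\sqrt\Lambda}. \tag{11}$$

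Draw $Z=W+\rho\xi$ from $\mu$, with $\xi$ uniform on the unit sphere. Put $y=x-W$ and $s=r^2-|y|^2$. By (7), with probability at least $3/4$ we have $|s-d|\le C_M\sqrt d$ and $|y|^2\le4\Lambda d$. Fix such a $W$, and let $e$ be a unit vector parallel to $W-z$. By Chebyshev's inequality, with probability at least $1/2$,
$$|\langle y,\xi\rangle|\le4\sqrt\Lambda\quad\text{and}\quad\langle e,\xi\rangle^2\le1/2 .$$
In that case $|Z-z|^2\ge\rho^2/2$, and
$$|Z-x|^2-r^2=\rho^2-2\rho\langle y,\xi\rangle-s=(\rho-\rho_+)(\rho-\rho_-),$$
where $|\rho_\pm\mp\sqrt d|\le C_M$. So (11) holds for $\rho_+<\rho\le\rho_++t/(36\sqrt\Lambda)$. By (8), this interval has probability at least $t/C_M$. This proves (10).

By (10) and monotonicity, each ray from $z$ meets $\mathcal T_\beta(z)$ in a set of diameter at most $C_M\beta$, contained in $\{r\ge\sqrt d\}$.

It remains to bound the density along rays. Write $X=z+r\theta$. Given its signal $W$ and the direction $\theta$, the variable $r$ has a density $\phi(r)\propto r^{d-1}\exp(-|z+r\theta-W|^2/2)$. For $r\ge\sqrt d/2$, we have $(\log\phi)''\ge-5$. So for $r\ge\sqrt d$ and $0\le t\le1$,
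$$\phi(r+t)+\phi(r-t)\ge2e^{-5/2}\phi(r).$$
Integrating over $t$ gives $\phi(r)\le7$, and the lemma follows. ∎

**Lemma 7:** Let $\alpha$ depend on $S$ in any way, with $\|\alpha\|_1\le A$ for a fixed number $A$. Then
$$\mathbb E\big[\psi(YH_\alpha(X))\mathbf 1_{\mathcal G}(X)\big]\le\mathbb ER_S(H_\alpha)+C_MA\sqrt{\frac{\log m}m}.$$

**Proof:** Put $\beta=3\sqrt{(\log m)/m}$, and define
$$\varphi_z(x)=\mathbf 1\{u(x,z)\le k/m\},\qquad\bar H=\sum_j\alpha_jY_j\varphi_{X_j}.$$
For a fresh query $x$, the ranks $u(x,X_j)$ are independent and uniform on $[0,1]$. For $x=X_i$, the same holds except that one rank is zero. In both cases, Hoeffding's inequality puts the $k$-th smallest rank within $\beta$ of $k/m$, except with probability at most $1/m$. Outside this exception, and for $x\in\mathcal G$,
$$|H_\alpha(x)-\bar H(x)|\le\sum_j|\alpha_j|\,\mathbf 1\{x\in\mathcal T_\beta(X_j)\}.$$
In all cases the difference is at most $A$.

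Lemma 6 bounds the measure of each $\mathcal T_\beta(X_j)$. Hoeffding's inequality given $X_j$, with a union bound over $j$, then gives
$$\mathbb E\max_j\frac1m\sum_i\mathbf 1\{X_i\in\mathcal T_\beta(X_j)\}\le C_M\beta .$$
So replacing $H_\alpha$ by $\bar H$ changes the expected test and training losses on $\mathcal G$ by at most $C_MA\beta$.

Let $S'$ be an independent sample of size $m$. The function $\bar H$ lies in $A$ times the symmetric convex hull of the $2m$ functions $\varphi_z$, where $z$ ranges over the observations of $S$ and $S'$. This class is unchanged when examples are swapped between $S$ and $S'$, so symmetrization applies. The contraction inequality and the maximal inequality for a finite class [16], [20] bound the expected gap between the test and training losses of $\bar H$ on $\mathcal G$ by
$$2\psi_1A\sqrt{2\log(4m)/m}.$$
Since $\psi\ge0$, the training loss of $H_\alpha$ on $\mathcal G$ is at most $R_S(H_\alpha)$. ∎

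We can now finish. As $c^*\le1$,
$$\operatorname{Reg}(H)\le\mathbb E\big[\psi(YH(X))\mathbf 1_{\mathcal G}(X)\mid S\big]-R^*+2\mu(\mathcal G^c),$$
and $\mu(\mathcal G^c)\le17\Lambda/M^2$ by (6). Apply Lemma 7 with $A=1/(\varepsilon\gamma)$, then (3), Jensen's inequality and Lemma 5. With $J=V+\|P\|_K$, this gives
$$\mathbb E\operatorname{Reg}(H)\le R(P)-R^*+\frac{C(1+V)}M+C_M\Big[\frac1\gamma\sqrt{\frac{\log m}m}+(\gamma J)^{\frac\varepsilon{1+\varepsilon}}+\frac J{\sqrt m}\Big].$$
Choose $M$ so that $C(1+V)/M\le\tau/2$. Under (4), the bracket tends to zero uniformly as $C_0\to\infty$. A large $C_0$ also forces $d,m\ge C_M$. This proves Theorem 1. ∎

### 4.3 GNNB learns from polynomially many examples

**Corollary 1:** Keep the parameters, domains and range of $k$ of Theorem 1, and let $d$ be large enough in terms of those parameters. Then (5) holds for all harmonic $P$ of degree at most $L$ with $\|P\|_\mu\le V$, in each of the following cases:

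(a) $\gamma=C_0\sqrt{(\log m)/m}$ and $m\ge C_1d^L\log d$, where $C_1$ depends only on the same parameters;

(b) $\gamma=(\log m)/\sqrt m$ and $m\ge d^L\log^3d$.

**Proof:** Lemma 2(b) gives $\|P\|_K\le CVd^{L/2}$, which implies (4) in both cases. ∎

The threshold in (b) depends only on $m$, so a single run adapts to the degree. The next result assumes no polynomial form for the posterior.

**Corollary 2:** Fix a law of $(U,Y)$ on $\mathbb R^q\times\{-1,1\}$, with $\mathbb Ee^{a|U|}<\infty$ for some $a>0$. Consider $\Lambda$-smoothed domains of growing dimension, with $\sup_d\mathbb E(|X|^2/d)^j<\infty$ for every $j$. Suppose that, in some unknown orthonormal basis, the first $q$ coordinates of $X$ and the label have the fixed law. Suppose also that the posterior depends only on these coordinates.

Then for each $\tau>0$ there is an $L$ such that, for all large $d$ and all $m\ge d^L\log^3d$, GNNB with $\kappa m\le k\le(1-\kappa)m$ and $\gamma=(\log m)/\sqrt m$ has $\mathbb E\operatorname{Reg}(H)\le\tau$. By (2), its expected excess error is $O(\sqrt\tau)$.

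**Proof:** Bounded functions of $U$ approach the risk $R^*$. The exponential moment makes polynomials dense in $L^1$ of the law of $U$. So some polynomial $F$ has $\mathbb E\psi(YF(U))\le R^*+\tau/3$. Let $L=\max\{1,\deg F\}$.

Write $x=(u,v)$, with $v\in\mathbb R^n$ and $n=d-q$. Put $t=\mathbb E|v(X)|^2/n$, which is bounded in $d$, and $\tilde F=e^{t\Delta/2}F$. Define the finite sum
$$P(u,v)=\sum_{j\ge0}\frac{(-1)^j\,|v|^{2j}\,\Delta^j\tilde F(u)}{2^jj!\;n(n+2)\cdots(n+2j-2)}.$$
It has degree at most $L$. It is harmonic because $\Delta|v|^{2j}=2j(n+2j-2)|v|^{2j-2}$. It is bounded by a constant times $(1+|u|+|x|/\sqrt d)^L$, so $\|P\|_\mu$ is bounded in $d$.

By (1), $\operatorname{Var}|X|^2=O(d)$. Hence $|v(X)|^2/n-t$ tends to zero in probability, and by the moment assumption so do all its absolute moments. As $F=e^{-t\Delta/2}\tilde F$, it follows that $\mathbb E|P(X)-F(U)|\to0$. For large $d$, we get $R(P)\le R^*+2\tau/3$. Apply Corollary 1(b) with accuracy $\tau/3$. ∎

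### 4.4 GNNB is nearly optimal, and the plain vote is not

The next two bounds use standard techniques. Both concern $X=N$, which is a $1$-smoothed domain.

**Theorem 2:** Fix $L\ge1$, let $d>L$, and put $n=\binom dL$. For a unit vector $\theta\in\mathbb R^n$, let
$$P_\theta(x)=\sum_{|I|=L}\theta_I\prod_{i\in I}x_i,\qquad p=\frac1{1+e^{-P_\theta}} .$$
The Bayes error is at most $1/2-a_L$, where $a_L>0$ depends only on $L$. For every learning algorithm and every $m$, some $\theta$ gives an expected error of at least $1/2-C\sqrt{m/n}$, with $C$ absolute.

**Proof:** A classifier $h$ has error $(1-F_h(\theta))/2$, where $F_h(\theta)=\mathbb E[h(X)\tanh(P_\theta(X)/2)]$. Since $\mathbb EP_\theta^2=1$ and $\mathbb EP_\theta^4\le9^L$, the Paley–Zygmund inequality gives the first claim.

Each $F_h$ is odd and $1/2$-Lipschitz. For uniform $\theta$, concentration on the sphere [20] therefore makes it a centered sub-Gaussian variable with variance proxy $C/n$. Condition on the observations and on the randomness of the algorithm, which are independent of $\theta$. The output is then one of $2^m$ fixed classifiers. The expected maximum of $F_h(\theta)$ over them is at most $C\sqrt{m/n}$. ∎

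Here $P_\theta$ is harmonic, has chord norm 1, and minimizes the logistic risk. So Corollary 1(a) is optimal in $d$, among all algorithms, up to the factor $\log d$.

**Theorem 3:** Let the posterior be a fixed function of the first $q$ coordinates, with $p_0=\Pr(Y=1)<1/2$. Let $d\to\infty$ with $\log m=o(d)$. For every sequence $1\le k\le m$, the plain $k$-NN majority vote has expected error at least $p_0-o(1)$, which is the error of a constant classifier.

**Proof:** The case $k=m$ is clear. Otherwise, condition on $X$ and on the distance $r$ to its $(k+1)$-th neighbor. The neighbors are independent draws from $\nu=\mu(\cdot\mid B(X,r))$. The mass of the ball has law $\mathrm{Beta}(k+1,m-k)$, so
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)=\sum_{i=k+1}^m\frac1i\le\log m .$$
Relative entropy with respect to a product measure is superadditive over blocks of coordinates. By symmetry, the marginal of $\nu$ on the first $q$ coordinates has expected relative entropy at most $(\log m)/\lfloor d/q\rfloor=o(1)$. By Pinsker's inequality, the conditional probability $\tilde p$ that a neighbor is positive satisfies $\mathbb E|\tilde p-p_0|\to0$.

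Let $f_k(t)$ be the probability that $k$ independent votes, each positive with probability $t$, produce a positive prediction. Each $f_k$ is continuous. By Hoeffding's inequality, $f_k\to0$ uniformly near $p_0$ as $k\to\infty$. The family is thus equicontinuous at $p_0$, and the error equals
$$(1-p_0)f_k(p_0)+p_0(1-f_k(p_0))+o(1)\ge p_0-o(1).\qquad∎$$

For example, take the logistic posterior with score $x_1\cdots x_L-1$. Its Bayes error is strictly below $p_0$. GNNB with the logistic loss comes within any fixed distance of that error from $O(d^L\log d)$ examples. The plain vote needs $e^{\Omega(d)}$.

## 5 DISCUSSION

**The noise cannot simply be dropped.** Let $d=2n+1$, and let $\xi$ be uniform on $\{-1,1\}^n$. With probability $1/3$, take $X=(Y,2\xi,0)$, where $Y$ is an independent uniform sign. Otherwise, take $X=(0,0,t\xi)$ and $Y=1$. Choose $t^2\in[4,4+16/n)$ so that $1+4n+t^2n$ is an integer congruent to 8 modulo 16. Then $\operatorname{Var}|X-X'|^2=O(d)$, and $x_1+1/2$ separates the classes.

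Take $k=\lfloor m/2\rfloor$, with ties broken by index. With probability tending to one as $m$ grows, fewer than $k$ examples are of the first type. From a query of the first type, their squared distances are 0 or 4 modulo 16. All other examples are at one common squared distance, congruent to 8. So the neighbor set does not depend on the label of the query, and every leveraged rule has error at least $1/6$.

**Harmonic polynomials arise from the unknown radius.** For smooth $G$, the integral $I(x,r)=\int_{B(x,r)}G(z)\,dz$ satisfies Darboux's equation
$$\Delta_xI=\partial_r^2I-\frac{d-1}r\,\partial_rI .$$
Wherever $I$ is locally independent of $r$, it is harmonic in $x$. Lemma 4 is an approximate converse with controlled coefficients. Its linear case resembles Newton's theorem that the attraction at a point inside a homogeneous ball does not depend on the radius. We do not prove that other polynomials are out of reach. The score $(|x|^2-\mathbb E|X|^2)/\sqrt d$ is the simplest one not covered.

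**The bounds concern the dependence on the dimension.** Our constant $C_0$ is exponential in a power of $1/\tau$, and $d$ must be large in terms of $\tau$. Theorem 1 thus gives neither consistency in fixed dimension nor numerical predictions for the experiments of [1]. It does not cover $k=o(m)$. Theorem 3 concerns the ordinary majority vote, and not votes with a retuned threshold.

## 6 CONCLUSION

On domains with Gaussian noise and concentrated distances, gentle boosting over large neighborhoods learns harmonic polynomials of bounded degree and chord norm. At fixed accuracy and in high dimension, it needs no more examples than the standard bound for a kernel machine, up to a logarithm, although it sees only which examples are neighbors. It remains open whether the dependence on the accuracy can be made polynomial, and how small $k$ can be for a given degree.
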